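# Pruning Game Trees Without a First Guess

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many more leaves a game-tree algorithm must evaluate because it does not know the minimax value in advance. Let $C$ be the number of leaves that MTD(f) evaluates on a given tree when its first guess is exact, and let $K$ be the number of possible rewards. We show that every algorithm that outprunes α-β, including SSS* and MTD(f) with any fixed guess, needs $2^{\Omega(C)}$ evaluations on some trees. For general deterministic algorithms, the optimal guarantee is $\Theta(C\min\{C,K\})$, and nearly quadratic cost is unavoidable even at bounded depth. In contrast, we give a randomized algorithm that is always correct and makes $C\cdot\mathrm{polylog}(KC)$ expected evaluations on every tree of bounded depth. On such trees, sampling recovers almost all the benefit of a perfect guess, and no deterministic method does.

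## Introduction

Many game-tree algorithms are built from null-window searches, each of which tests whether the minimax value reaches a threshold. SSS* lowers the threshold from $+\infty$, while MTD(f) starts from a guess supplied by the user (Plaat et al. 1996). An exact guess lets MTD(f) finish after two tests, and experiments indicate that the guess must be close to be of much use (Plaat 1996).

Huang (2015) showed that α-β and SSS* can be carried out one root-to-leaf *rollout* at a time, and suggested that this view may let sampling be combined with pruning. It also means that an algorithm need not finish a test that it has started. It can change the threshold after every leaf, or halfway down the tree. This raises a question: *can an algorithm use this freedom to do as well, on every tree, as if it had been told the value?*

Let $C$ be the cost of MTD(f) with an exact guess. We answer the question for three classes of algorithms.

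- For algorithms that *outprune* α-β, the traditional standard of improvement, the best guarantee is $\Theta(KC)$ once $C\ge 7\log K$. This can be exponential in $C$, and randomization does not help.
- For deterministic algorithms, the best guarantee is $\Theta(C\min\{C,K\})$. The lower bound covers every deterministic policy in Huang's family.
- Our main result is a randomized algorithm with expected cost $C\,(d\log 2KC)^{O(d)}$ on every tree of depth $d$, whatever its shape, move ordering and rewards. At the same depth, deterministic algorithms need $C^{2-O(1/d)}$ evaluations.

## Preliminaries

### Game tree model

A game tree $T$ is a finite ordered tree whose internal nodes are labeled MAX or MIN. Each leaf $y$ has a reward $R(y)\in\{0,\dots,K-1\}$, where $K\ge2$. We write $\mathcal V(s)$ for the minimax value of node $s$, and $v$ for $\mathcal V(root)$. Logarithms are to base 2.

An algorithm knows $K$ and the labeled shape of the tree, and must always output $v$. Its cost is the number of leaf evaluations, in expectation if it is randomized.

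As in Huang (2015), a *storage* holds an interval $[v_s^-,v_s^+]$ for each node. An unevaluated leaf has $[-\infty,+\infty]$, an evaluated leaf has $[R(y),R(y)]$, and both endpoints are propagated upward by the minimax rule.

### Tests as rollouts

A node $s$ is *open at* an integer $t$ if $v_s^-<t\le v_s^+$. An open internal node has an open child. A *$t$-rollout* starts at an open node, repeatedly moves to the leftmost open child, evaluates the leaf it reaches, and updates the storage. The procedure test$(t)$ on $s$ performs $t$-rollouts until $s$ is no longer open. This is Huang's left-first policy with the window $(t-1,t)$.

For a leaf $y$, consider the left siblings of the nodes on its path from the root. Let $lo(y)$ be the largest value of such a sibling with a MAX parent, and $hi(y)$ the smallest value of one with a MIN parent. The defaults are $-\infty$ and $+\infty$. From an empty storage, test$(t)$ on the root is the usual left-to-right evaluation of "$v\ge t$", so it evaluates exactly
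$$S_t=\{y: lo(y)<t\le hi(y)\}.$$

The α-β algorithm evaluates $y$ if and only if $lo(y)<hi(y)$ (Baudet 1978; Pearl 1984). We say that an algorithm *outprunes* α-β if it never evaluates a leaf that α-β skips. A $t$-rollout from the root ends in $S_t$, whatever has been evaluated before. Hence every algorithm composed of such rollouts outprunes α-β. Examples are MT-SSS*, MTD(f), and bisection on the value.

### The informed cost

**Definition 1.** *To* try *a guess $u$ is to run test$(u)$ and then test$(u+1)$ on the root, with one initially empty storage. The* informed cost *$C=C(T)$ is the number of leaves evaluated in trying $v$.*

Trying $v$ is MTD(f) with an exact guess, and it closes the root interval to $[v,v]$. We have
$$C\le|S_v\cup S_{v+1}|.\tag{1}$$
The right side is the cost of α-β with the ideal window $(v-1,v+1)$. Our lower bounds are proved through Eq. (1), so all results hold for either benchmark.

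## Deterministic and Outpruning Algorithms

We begin with two simple algorithms, and then show that each is optimal in its class. The second adapts the certificate argument of Blum and Impagliazzo (1987).

**Theorem 1.** *(a) Some deterministic algorithm outprunes α-β and has cost at most $KC$. (b) Some deterministic algorithm has cost $O(C^2)$. Interleaving the two gives cost $O(C\min\{C,K\})$.*

*Proof.* (a) Try all $K$ guesses with separate storages, giving each one evaluation in turn. Stop when some root interval closes.

(b) A strategy for a player keeps one child at that player's nodes and all children at the opponent's nodes. Any MAX strategy and any MIN strategy share a leaf. The $C(T)$ leaves evaluated in trying $v$ include the leaves of a MAX strategy with all rewards at least $v$, and those of a MIN strategy with all rewards at most $v$. Fix such a pair of strategies for every reward assignment.

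Use budgets $c=1,2,4,\dots$. Call an assignment $T'$ *plausible* if it agrees with all evaluations so far and $C(T')\le c$. Repeat the following step at most $c$ times. If there are plausible $T_1,T_2$ with values $v_1<v_2$, evaluate the leaves of the MIN strategy of $T_1$ and of the MAX strategy of $T_2$. Afterwards, if exactly one plausible value remains, try it for at most $c$ evaluations, and stop if the root interval closes. Each budget costs at most $2c^2+c$.

Suppose $c\ge C$, so that $T$ is always plausible. If $v>v_1$, the MIN strategy of $T_1$ meets the MAX strategy of $T$ in a leaf where the two assignments differ. That leaf was therefore unevaluated. Otherwise $v<v_2$, and the same holds for the MAX strategy of $T_2$ and the MIN strategy of $T$. Each step thus evaluates a new leaf of the pair fixed for $T$. After at most $C$ steps only the value $v$ is plausible, and the algorithm stops within this budget. □

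### Switches

Both lower bounds use a device that sends different thresholds to different subtrees. Fix integers $m\ge2$ and $h\ge1$, put $k=m^h$, and use rewards in $\{0,\dots,2k\}$. For $r\in[k]=\{1,\dots,k\}$, the thresholds $2r-1$ and $2r$ are said to have *index* $r$.

Let an interval $I\subseteq[k]$ be cut into equal consecutive parts $I_1<\dots<I_m$. Given trees $Y_1,\dots,Y_m$, the *MAX-switch* and the *MIN-switch* on $I$ are
$$\mathrm{MAX}\big(\mathrm{MIN}(g_1,Y_1),\dots,\mathrm{MIN}(g_m,Y_m)\big),\qquad R(g_i)=2\max I_i,$$
$$\mathrm{MIN}\big(\mathrm{MAX}(g'_m,Y_m),\dots,\mathrm{MAX}(g'_1,Y_1)\big),\qquad R(g'_i)=2\min I_i-2 .$$
The leaves $g_i,g_i'$ are *guards*. A MAX-switch has value at most $\max_i\mathcal V(Y_i)$, and a MIN-switch has value at least $\min_i\mathcal V(Y_i)$.

**Lemma 1.** *Let the index of $t$ lie in $I_i$, and run test$(t)$ from an empty storage. If $\mathcal V(Y_i)\ge t$, the test on the MAX-switch reports "$\ge t$". If $\mathcal V(Y_i)<t$, the test on the MIN-switch reports "$<t$". In both cases it visits only guards and $Y_i$.*

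*Proof.* We have $R(g_j)<t\le R(g_i)$ for $j<i$, and $R(g'_i)<t\le R(g'_j)$ for $j>i$. So the guards cut off every subtree placed before $Y_i$, and $Y_i$ then decides the switch. □

### The cost of outpruning

**Theorem 2.** *Let $w\ge1$ be an integer. For every algorithm that outprunes α-β, deterministic or randomized, there is a tree of depth $2h+3$ with $C\le2(mh+w)+1$ on which its cost is at least $kw/8$.*

*Proof.* Let $P$ consist of $h$ nested levels of MAX-switches that subdivide $[k]$ into singletons. At $\{r\}$ attach a MIN node $P_r$ with $w$ leaves. Build $Q$ in the same way from MIN-switches, attaching MAX nodes $Q_r$ with $w$ leaves. With one more leaf $z$, the tree is
$$\mathrm{MIN}\big(P,\ \mathrm{MAX}(Q,z)\big).$$

For $p\in[w]^k$, define an assignment $T_p$ as follows. The leaves of $P_r$ have reward $2k$, except that leaf number $p_r$ has reward $0$. The leaves of $Q_r$ have reward $0$, except that leaf number $p_r$ has reward $2k$. Call these two exceptions the *defects* of $r$. Let $R(z)=0$. Then $\mathcal V(P)=0$ and $\mathcal V(Q)=2k$. The root has value $0$, and α-β skips $z$.

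Obtain $T_{p,r}$ by giving the defects of $r$ their non-exceptional rewards and setting $R(z)=2r-1$. By Lemma 1, both tests of index $r$ find $\mathcal V(P)\ge t>\mathcal V(Q)$, using the same leaves, at most $2(mh+w)$ in number. They then evaluate $z$. So $T_{p,r}$ has value $2r-1$, and Eq. (1) gives the stated bound on $C$.

Fix the algorithm's coins. On $T_p$ it does not evaluate $z$. It must therefore evaluate a defect of every $r$, since otherwise it gives the same answer on $T_{p,r}$. Let $\theta_r$ be the first time it does so. Its cost on $T_{p,r}$ is at least $\theta_r$.

Let $N_r\le w$ count the positions in $[w]$ evaluated in $P_r$ or $Q_r$ up to time $\theta_r$. Choose $p$ uniformly. With the other coordinates of $p$ fixed, these positions are inspected in a fixed order until $p_r$ is met. Hence $\mathbb E N_r=(w+1)/2$. Also $\theta_r\ge\sum_{r':\theta_{r'}\le\theta_r}N_{r'}$, so
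$$w\sum_r\theta_r\ \ge\ \sum_rN_r\theta_r\ \ge\ \tfrac12\Big(\sum_rN_r\Big)^2 .$$
By Jensen's inequality, $\frac1k\sum_r\mathbb E\theta_r\ge kw/8$. Averaging over the coins shows that some $T_{p,r}$ has at least this expected cost. □

With $m=2$ and $w=1$, we get $C\le4h+3$ and cost at least $2^h/8$. More generally, let $K\ge5$ and $c\ge7\log K$. Take $m=2$, $w=\lfloor c/7\rfloor$, and the largest $h$ with $2^{h+1}<K$. This gives cost $\Omega(Kc)$ on a tree with $C\le c$, matching Theorem 1(a).

### The cost of determinism

**Theorem 3.** *Let $w\ge k$ be an integer and put $e=\lfloor\log_m(kw)\rfloor+1$. For every deterministic algorithm, there is a tree of depth $4h+2e$ with $C\le30mw$ on which its cost exceeds $kw$.*

The idea is to arrange $k^2$ subtrees in a grid. Each becomes expensive only to the extent that the algorithm explores it, and an exact guess needs just one row and one column.

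*Proof.* For $i=1,\dots,e$, define
$$D_i=\mathrm{MAX}\big(m^i\text{ leaves},\ \mathrm{MIN}(m^i\text{ leaves},\ D_{i+1})\big),$$
with $D_{e+1}$ omitted. The *neutral* reward of a leaf is $0$ under MAX and $2k$ under MIN.

Suppose that $q\le kw$ leaves of $D_1$ are neutral and all others have reward $u$, where $0<u<2k$. Since $m^e>q$, some MAX block of leaves contains the reward $u$. Let the first such block be at level $i$. Test$(u)$ stops there and reports "$\ge u$", after at most $2\sum_{j\le i}m^j\le4m^i$ evaluations. If $i>1$, the previous MAX block is entirely neutral, so $q\ge m^{i-1}$. The same argument applies to test$(u+1)$ and the MIN blocks. Thus $D_1$ has value $u$, and each of the two tests costs at most $4m(q+1)$.

For intervals $I,J$ of equal length, a power of $m$, define $G(I,J)$ recursively. The tree $G(\{i\},\{j\})$ is a copy of $D_1$, called the *entry* in row $i$ and column $j$. Otherwise $G(I,J)$ is the MIN-switch on $I$ whose subtree $Y_i$ is the MAX-switch on $J$ over $G(I_i,J_1),\dots,G(I_i,J_m)$. Our tree is $G([k],[k])$.

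Suppose that all entries have value $u=2r-1$. Induction with Lemma 1 gives two facts:

- If $r\in J$, test$(u)$ on $G(I,J)$ reports "$\ge u$" and enters only entries of column $r$.
- If $r\in I$, test$(u+1)$ on $G(I,J)$ reports "$\le u$" and enters only entries of row $r$.

In either case, one level of the recursion evaluates at most $m+m^2$ guards and enters at most $m$ smaller grids. So each test on the whole tree evaluates at most $(m+m^2)\frac{k-1}{m-1}\le3mk$ guards.

Now make all entry leaves neutral, and run the algorithm until it halts or has made $kw$ evaluations. Let $q_r$ be the number of leaves evaluated in row $r$ plus the number evaluated in column $r$. Define $T_r$ by changing every unevaluated entry leaf to $2r-1$. Then $T_r$ is consistent with the run and has value $2r-1$. By Eq. (1),
$$C(T_r)\le 6mk+4m(q_r+2k).$$

Since $\sum_rq_r\le2kw$, more than $k/2$ indices, and hence at least two, satisfy $q_r\le4w$. For these, $C(T_r)\le30mw$. Two such trees have different values and produce the same run, so the algorithm needs a further evaluation on both. □

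Let $c\ge120$ and $K\ge5$. Take $m=2$, $w=\lfloor c/60\rfloor$, and the largest power of two $k\le\min\{w,(K-1)/2\}$. This gives cost $\Omega(c\min\{c,K\})$ on a tree with $C\le c$, matching Theorem 1.

Alternatively, fix $h$, take $w=k$ and $c=30m^{h+1}$, and let $m$ grow. At the fixed depth $8h+2$, and with $K=2k+1\le c$, the cost is $\Omega(c^{\,2-2/(h+1)})$.

## A Randomized Algorithm

**Theorem 4.** *There is a randomized algorithm that always returns the minimax value and, on every tree of depth $d\ge1$, has expected cost at most*
$$C\cdot(d\log 2KC)^{O(d)}.$$
*The algorithm does not need to know $C$.*

When $K$ is polynomial in $C$, the bound is $C^{1+o(1)}$ for all depths $d=o(\log C/\log\log C)$. On the fixed-depth trees of Theorem 3, it is a nearly quadratic improvement over every deterministic algorithm.

The algorithm discards many guesses at once, without trying them, by showing that their tests would be too expensive. It sets low guesses, which claim a cheap upper bound, against high guesses, which claim a cheap lower bound.

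At a MAX node, an upper bound must be paid for in every child, so a sample of children exposes the low guesses that overspend. At a MIN node, different low guesses may rely on different children. However, larger guesses cut off further to the left, so binary search can distribute the guesses among the children. The high guesses must pay for all these children, so their budget can be divided among the groups.

## Proof of Theorem 4

### Costs of bounds in subtrees

Let $s$ have children $s_1,\dots,s_m$. The *segment* $s[p,q]$ is the game tree whose root has the label of $s$ and the children $s_p,\dots,s_q$. Below, $s$ may be a subtree or a segment.

A *$u$-run* on $s$ starts from an empty storage and performs test$(u)$, or test$(u+1)$, or the first followed by the second. Let $U_u(s)$ be the least cost of a $u$-run that ends with $v_s^+\le u$. Let $L_u(s)$ be the least cost of one that ends with $v_s^-\ge u$. Each is $\infty$ if there is no such run.

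We can decide whether $U_u(s)\le a$ with $3a$ evaluations, and likewise for $L_u$. The segment $s[j,j]$ has the same costs as $s_j$. By Definition 1,
$$U_v(root)\le C,\qquad L_v(root)\le C.\tag{2}$$

**Lemma 2.** *Let $s$ be a MIN node with $m$ children.*

*(a) If $L_u(s)<\infty$, there are positive integers $n_1,\dots,n_m$ with sum $L_u(s)$ such that $L_u(s[p,q])\le n_p+\dots+n_q$ for all $p\le q$.*

*(b) If $U_u(s)<\infty$, there is an index $j(u)$ such that $U_u(s[p,q])\le U_u(s)$ whenever $p\le j(u)\le q$, and $L_u(s[1,q])\le U_u(s)$ whenever $q<j(u)$.*

*The same holds at MAX nodes with $U$ and $L$ exchanged.*

*Proof.* While $s$ is open at $t$, all its children have $v^+\ge t$, and those that are not open have $v^-\ge t$. Hence, once test$(t)$ enters a segment, its rollouts are $t$-rollouts of that segment until the segment ceases to be open. The test does not enter the segment again. So a $u$-run on $s$ either avoids a given segment or performs a $u$-run on it.

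For (a), take an optimal run and let $n_i$ be its cost under $s_i$. Every child ends with $v^-\ge u$, so every child is entered and every segment ends with $v^-\ge u$.

For (b), take an optimal run, and let $j(u)$ index a child that ends with $v^+\le u$. Every segment containing this child also ends with $v^+\le u$. The child was entered by a $t$-rollout with $t\ge u$. At that time all earlier children had $v^-\ge t\ge u$, which gives the second inequality.

The MAX case is the same, using that $v^+<t\le u+1$ implies $v^+\le u$. □

### Disputes

Fix a budget $c$, and set
$$\ell=\lceil\log 2Kc\rceil,\quad \varepsilon=\frac1{4d},\quad \lambda=\frac{8\ell}{\varepsilon},\quad \tau=\gamma d^4\ell,\quad \delta=\exp(-\varepsilon^2\tau/2),$$
where $\gamma$ is a large absolute integer constant. By Hoeffding's inequality, the mean of $\tau$ independent indicators deviates from its expectation by at least $\varepsilon/2$ in a given direction with probability at most $\delta$.

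**Definition 2.** *A* dispute *$(s,A,B,a,b)$ consists of a tree $s$, nonempty sets $A,B\subseteq\{0,\dots,K-1\}$ with $\max A<\min B$, and integers $1\le a,b\le c$. A guess $u\in A$ is* honest *if $U_u(s)\le a$. A guess $u\in B$ is* honest *if $L_u(s)\le b$.*

An honest $u\in A$ has $\mathcal V(s)\le u$, and an honest $u\in B$ has $\mathcal V(s)\ge u$. So at most one side has an honest member. We define three procedures on disputes. Here $h\le d$ is the height of $s$.

- `settle` rejects one side. It is *correct* if that side has no honest member.
- `probeA` returns either a *verdict* or a set $X\subseteq A$. A verdict is correct if $B$ has no honest member. A set is correct if it has no honest member and $|X|\ge(1-2\varepsilon h)|A|$.
- `probeB` is the mirror image of `probeA`. It exchanges MAX with MIN, $U$ with $L$, and $(A,a)$ with $(B,b)$, and reverses the order of guesses.

The facts that we use about $U$ and $L$ are symmetric, so we analyze only `probeA`.

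Every subcall receives fresh coins. The output of a call is then a function of the tree and the coins, whether or not we compute it. We analyze correctness for this function, with all subcalls carried out. Execution, however, is lazy. To *peek* at a probe is to compute only whether it returns a verdict or a set. To *complete* it is to compute its whole output. We will find factors $\rho_h$ such that, for all outcomes of the coins,
$$\text{peeking at probeA costs}\le\rho_h\,a,\qquad\text{completing it costs}\le\rho_h\,(a+b).\tag{3}$$

At a leaf, `probeA` evaluates the reward. It returns a verdict if the reward is below $\min B$, and the set $A$ otherwise. This is always correct, and $\rho_0=1$. For the construction at height $h\ge1$, assume that both probes satisfy Eq. (3), or its mirror image, with factor $\rho_{h-1}$ at all smaller heights.

### Probing a MAX node

**Algorithm 1:** `probeA` at a MAX node with children $s_1,\dots,s_m$.

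```
1  if m > a then return the set A
2  w_i ← 0 for all i
3  for i = 1, ..., m do
4      for w = 1, 2, 4, ..., a do     (the powers of two below a, then a)
5          peek at probeA(s_i, A, B, w, b)
6          if it returns a verdict then continue with the next i
7          w_i ← w;  X_i ← its set    (not computed until needed)
8          if w = a then return X_i
9          if w_1 + ... + w_m ≥ 2a/ε then
10             draw τ indices j independently, with probabilities ∝ w_j
11             return {u ∈ A : u ∈ X_j for at least ετ of the draws}
12 return a verdict
```

**Proposition 1.** *If all its subcalls are correct, Algorithm 1 errs with probability at most $K\delta$. It satisfies Eq. (3) with factor $(13/\varepsilon+\tau)\rho_{h-1}$.*

*Proof.* By Lemma 2(b), an honest member of $B$ is honest at some child. That child returns no verdict, so Line 12 is correct.

By Lemma 2(a), an honest $u\in A$ satisfies $\sum_iU_u(s_i)\le a$. This justifies Lines 1 and 8.

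At Line 11, $u\in X_j$ implies $U_u(s_j)>w_j$. The sets containing an honest $u$ therefore have total weight at most $a$, and one draw selects such a set with probability at most $\varepsilon/2$. So $u$ is returned with probability at most $\delta$, and we take a union bound over $u$. For the size of the returned set $X$, counting pairs of a draw and a member of the drawn set gives
$$\tau\big(1-2\varepsilon(h-1)\big)|A|\le\tau|X|+\varepsilon\tau|A|.$$
Hence $X$ is large enough.

The budgets $w$ used at child $i$ sum to at most $1+4w_i$, and $\sum_iw_i\le2a/\varepsilon+a$ throughout. Since $m\le a$, all budgets sum to at most $13a/\varepsilon$. Peeking needs only the peeks of Line 5. Completing needs at most $\tau$ completed subcalls in addition. □

### Settling a dispute

If $s$ is a MAX node, `settle` repeatedly completes `probeA`. On a verdict it rejects $B$. On a set $X$ it replaces $A$ by $A\setminus X$. It rejects the original $A$ once the current set is empty or $\ell$ rounds have passed. If $s$ is a MIN node, it does the mirror image with `probeB`.

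A correct set removes at least half of the remaining guesses and no honest one. Since $2^\ell>K$, `settle` is correct whenever its subcalls are. At height $h$ it uses only Algorithm 1 or its mirror image, so its cost is at most $\sigma(a+b)$, where
$$\sigma=\ell\,(13/\varepsilon+\tau)\,\rho_{h-1}.\tag{4}$$

### Probing a MIN node

Let $s$ be a MIN node with children $s_1,\dots,s_m$. If $m>b$, we return a verdict, which is correct by Lemma 2(a). Assume now that $m\le b$.

We define a binary tree of *cells*. A cell $(A',p,q)$ consists of a nonempty set $A'\subseteq A$ and a range $[p,q]$ of children. Its *mass* and its *share* are
$$\mu=|A'|/|A|,\qquad b'=\min\{b,\lceil\lambda\mu b\rceil\}.$$
The root cell is $(A,1,m)$. Each cell is handled by the first applicable rule below. Under Rules 1–3 the cell is *final*, and it either *objects* or *yields* a set.

1. If $A'=\{u\}$, decide directly whether $U_u(s)\le a$. The cell objects if so, and yields $A'$ otherwise.
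2. If $\mu b\le a$, call `settle`$(s[p,q],A',B,a,b')$. The cell objects if $B$ is rejected, and yields $A'$ otherwise.
3. If $p=q$, call `probeA`$(s_p,A',B,a,b')$. The cell objects on a verdict, and yields the returned set otherwise.
4. Otherwise, split $A'$ as evenly as possible into a lower part $A^-$ and an upper part $A^+$. For $p\le i<q$, let $f(i)$ be the side rejected by `settle`$(s[1,i],A^-,A^+,a,a)$. Put $f(p-1)=A^-$ and $f(q)=A^+$. By binary search, find $r\in[p,q]$ with $f(r-1)=A^-$ and $f(r)=A^+$. The two child cells are $(A^-,r,q)$ and $(A^+,p,r)$.

The binary search maintains a left endpoint labeled $A^-$ and a right endpoint labeled $A^+$, so $f$ need not be monotone. It makes at most $\ell$ calls. The sets of the final cells partition $A$, and the non-final cells occupy at most $\ell$ levels.

**Algorithm 2:** `probeA` at a MIN node with $m\le b$ children.

```
1  draw τ guesses from A, independently and uniformly
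2  for each of them, find its final cell and whether that cell objects
3  if at least ετ of the draws lie in objecting cells then return a verdict
4  return the union of the sets yielded by all final cells
```

A peek executes only Lines 1–3, and so builds only $\tau$ paths of the cell tree.

**Lemma 3.** *Suppose that all subcalls in the cell tree are correct. Then (a) no cell yields an honest member of $A$, and (b) if $B$ has an honest member, the objecting cells have total mass at most $\varepsilon/2$.*

*Proof.* (a) Let $u\in A$ be honest, with $j(u)$ as in Lemma 2(b). We claim that every cell containing $u$ has $p\le j(u)\le q$. This holds at the root cell. Consider a split.

- If $u\in A^-$ and $j(u)<r$, then $r>p$ and $U_u(s[1,r-1])\le a$. So $u$ is honest in the dispute defining $f(r-1)$, and $A^-$ could not have been rejected.
- If $u\in A^+$ and $j(u)>r$, then $r<q$ and $L_u(s[1,r])\le a$. So $u$ is honest in the dispute defining $f(r)$, and $A^+$ could not have been rejected.

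This proves the claim. In the final cell of $u$ we thus have $U_u(s[p,q])\le a$, so Rules 2 and 3 do not yield $u$. Neither does Rule 1.

(b) The two ranges produced by a split share only one index. So each adjacent pair $\{j,j+1\}$ lies in at most one range on each level. A non-final cell has $p<q$, so each index $j$ lies in at most two non-final ranges per level. It therefore lies in at most $4\ell$ final ranges altogether.

Let $u\in B$ be honest, with $n_1,\dots,n_m$ as in Lemma 2(a). No cell objects under Rule 1, because $A$ has no honest member. A cell that objects under Rule 2 or 3 satisfies
$$b'<L_u(s[p,q])\le n_p+\dots+n_q\le b.$$
In particular $b'<b$, so $\lambda\mu b\le b'<n_p+\dots+n_q$. Summing over the objecting cells gives $\lambda b\sum\mu\le4\ell b$, that is, $\sum\mu\le\varepsilon/2$. □

**Proposition 2.** *If all its subcalls are correct, Algorithm 2 errs with probability at most $2\delta$. It satisfies Eq. (3) with factor $\tau\sigma(4\ell^2+\lambda)$.*

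*Proof.* The cell tree does not depend on the draws. By Lemma 3(b), a wrong verdict has probability at most $\delta$. By Lemma 3(a), a returned set has no honest member. If the objecting mass exceeds $2\varepsilon$, a set is returned with probability at most $\delta$. Otherwise the set has size at least
$$(1-2\varepsilon)\big(1-2\varepsilon(h-1)\big)|A|\ \ge\ (1-2\varepsilon h)|A|.$$

A split costs at most $2\ell\sigma a$. Deciding whether a final cell objects costs at most $3a$ under Rule 1. Under Rule 2 we have $b'\le\lambda a$, so it costs at most $\sigma(1+\lambda)a$. Under Rule 3 a peek suffices, at cost at most $\rho_{h-1}a$. So peeking at Algorithm 2 costs at most $\tau\sigma(2\ell^2+1+\lambda)a$.

For completion, note that every non-final cell has mass greater than $a/b$. There are thus at most $\ell b/a$ non-final cells, and at most $\ell b/a+1$ final cells. All splits together cost at most $2\ell^2\sigma b$. A final cell costs at most $\sigma(a+b')\le\sigma(2a+\lambda\mu b)$, and the final masses sum to one. The whole cell tree therefore costs at most $\sigma(2\ell^2+2\ell+\lambda)(a+b)$. □

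### Completing the proof

By Eq. (4) and Propositions 1 and 2, we may take
$$\rho_h=\tau\ell\,(13/\varepsilon+\tau)(4\ell^2+\lambda)\,\rho_{h-1}=O(d^9\ell^5)\,\rho_{h-1}.$$
So `settle` at the root, with $a=b=c$, costs at most $c\,(d\ell)^{O(d)}$.

Even when carried out in full, a call makes at most $M=52d\ell^2c$ direct subcalls. Indeed, Algorithm 1 makes at most $13a/\varepsilon$, `settle` at most $\ell$, and Algorithm 2 at most $\ell^2c+\ell c+1$. The height decreases at least once in every three nested calls, so the recursion has at most $3d$ levels. If each subcall errs with probability at most $x$, given the earlier ones, then the caller errs with probability at most $K\delta+Mx$. Hence `settle` errs with probability at most $KM^{3d}\delta$.

We have $\log(\ell cKM^{3d})=O(d^2\ell)$ and $\delta=\exp(-\gamma d^2\ell/32)$. For large enough $\gamma$, the error probability is therefore at most $1/(\ell c)$.

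**Algorithm 3:** Evaluation without a first guess.

```
1  for c = 1, 2, 4, ... do
2      I ← {0, ..., K−1}
3      while |I| > 1 do
4          split I evenly into a lower part A and an upper part B
5          remove from I the side rejected by settle(root, A, B, c, c)
6      try the remaining guess for at most c evaluations
7      if the root interval closes then return its value
```

Any answer of Algorithm 3 is certified by the storage of Line 6, so it is correct. Consider the first budget $c\ge C$, which is less than $2C$. By Eq. (2), $v$ is honest on whichever side it lies. The at most $\ell$ calls of Line 5 are all correct with probability at least $1-1/c$. In that case $v$ survives and the algorithm stops, having made $C(d\log2KC)^{O(d)}$ evaluations in total.

Finally, interleave Algorithm 3 with the algorithm of Theorem 1(b), and stop when either answers. This at most doubles the cost above. The remaining event has probability at most $1/C$ and cost $O(C^2)$, so it adds $O(C)$ to the expectation. This proves Theorem 4. □

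## Related Work

Outpruning goes back to SSS* (Stockman 1979; Campbell and Marsland 1983). Ibaraki (1986) characterized the procedures that surpass α-β within a general search framework. Plaat et al. (1996) expressed SSS* through null-window searches and introduced MTD(f). Huang (2015) supplied the rollout formulation on which our benchmark is built. These works compare sets of evaluated leaves. Theorem 2 measures what is lost by insisting on such a containment.

The effect of the first guess was studied experimentally by Plaat (1996). Boige, Boumaza, and Scherrer (2025) compare α-β and SCOUT with null-window tests in an average-case model, and bound both by the total cost of the tests at all thresholds. Bisection gives $O(\log K)$ times the cost of the most expensive test. Our benchmark charges only for the two tests at the true value, on the given instance. Its advantage over bisection can be exponential, by Theorem 2. We know of no earlier bound in terms of this benchmark, apart from what the standard arguments of Theorem 1 give.

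Charikar et al. (2002) study competitive evaluation of AND/OR and MIN/MAX trees against the cheapest certificate. Grossman, Komargodski, and Naor (2020) study instance optimality for general decision trees. A competitor that knows a certificate knows which leaves to read, whereas ours knows one number and must still search.

Saks and Wigderson (1986) analyzed the worst-case gain from visiting children in random order. Reordering can destroy the advantage of a good move ordering, which our benchmark retains. We instead sample to estimate the costs of searches that are never run. This is closer in spirit to Knuth's (1975) estimator for backtracking, applied to all guesses at once. The neutral rewards in Theorem 3 follow the standard adversary argument for AND/OR trees.

## Conclusion

The worth of a perfect first guess depends on the algorithms allowed to compete with it. It gives an exponential saving over algorithms that outprune α-β, and an exactly quadratic saving over deterministic algorithms. At each fixed depth, it gives at most a polylogarithmic factor over randomized algorithms. This is one provable sense in which pruning benefits from sampling, as Huang's framework suggested it might.

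Theorem 4 is an asymptotic result, and its overhead is exponential in the depth. For deep, narrow trees, such as complete binary trees, it does not improve on Theorem 1, and we do not know whether cost $C^{1+o(1)}$ is attainable there. Our algorithms also keep separate storages for their subproblems, so they may evaluate leaves that one shared storage would prune. It remains open whether the same guarantees can be met by a policy inside Huang's family.
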